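\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\def\p{{\mathbb P}}
\def\e{{\mathbb E}}
\def\R{{\mathbb R}}
\def\HH{{\mathbb H}}
\def\d{{\textnormal d}}
\def\i{{\textnormal i}}
\def\im{\operatorname{Im}}
\def\CBF{{\mathcal{CBF}}^{\,\flat}}
\def\M{{\mathsf M}}
\def\X{{\mathsf X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On free convolution semigroups and convex boundaries for L\'evy processes with completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuznetsov expressed the Laplace transform of a free subordinator at a single time through a classical subordinator of the Bondesson class. We extend his identity to several times: the time-ordered Laplace transform of the free subordinator is the probability that the classical one stays below a convex polygon. We then allow jumps of both signs. For the difference of two independent Bondesson subordinators without drift or killing, the probability of staying below a convex polygon with positive slopes is a joint Laplace transform of a Markov process. Its kernels are explicit in terms of a free convolution semigroup on the real line. For every L\'evy process with completely monotone jumps, the probability of staying below a convex polygon raised by an independent exponential variable is jointly completely monotone in the widths of the sides.
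\end{abstract}

\section{Introduction}

A complete Bernstein function with zero drift determines both a classical subordinator $Y$ and a free subordinator $X$. Write $\nu^{*t}$ and $\mu^{\boxplus t}$ for the laws of $Y_t$ and $X_t$. Kuznetsov \cite[Theorem 2]{Kuz} proved that
\begin{equation}\label{kuz}
\int_{[0,\infty)}e^{-wx}\mu^{\boxplus t}(\d x)=\frac1w\int_0^w\nu^{*wt}[0,y]\,\d y,\qquad t,w>0 .
\end{equation}
This identity involves only one-dimensional distributions. We ask whether it comes from a relation between the processes, and whether $Y$ has to be increasing.

Our starting point is the ballot theorem of Tak\'acs \cite{Tak}: every driftless subordinator $V$ satisfies
\begin{equation}\label{ballot}
\p(V_s\le \zeta s\text{ for all }s\le T)=\e\big(1-V_T/(\zeta T)\big)_+,\qquad \zeta,T>0 .
\end{equation}
Thus the right side of \eqref{kuz} is the probability that $Y$ stays below the segment from the origin to $(wt,w)$. Theorem \ref{T1} shows that for $t_1>\dots>t_n$ the trace of $e^{-w_1X_{t_1}}\cdots e^{-w_nX_{t_n}}$ is the probability that $Y$ stays below the convex polygon with sides $(w_kt_k,w_k)$. The case $n=1$ is \eqref{kuz}. Theorem \ref{T2} treats differences of two such subordinators without killing. There the free subordinator is replaced by a Markov process built from a free convolution semigroup on $\R$. Theorem \ref{T3} treats all L\'evy processes with completely monotone jumps, including all stable processes. In that generality the polygon is raised by an exponential variable, and we prove that the dual process exists without identifying its law.

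Apart from \cite{Kuz}, the closest earlier work is that of Kwa\'snicki \cite{Kw}, which builds on Rogers \cite{Rog} and is continued in \cite{Kw2}. He proved that the Wiener--Hopf factors of a process with completely monotone jumps, and their products, are complete Bernstein functions of the temporal variable. This gives Theorem \ref{T3} for a straight line, and his exponential representations of the factors are the model for the formulas in Theorem \ref{T2}. The new point is the joint positivity for several slopes. For Brownian motion, the Cameron--Martin formula turns a convex polygon into a joint Laplace transform of the killed process. That case of Theorem \ref{T3} is therefore close to the dual representations of Bryc and Wang \cite{BW} and of Kuznetsov and Wang \cite{KW}. These rest on a unitary diagonalization of the killed semigroup, which we do not use. Formulas of a different kind for one-sided processes with a broken drift appear in \cite{Mich}.

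The rest of this section collects background material. Section \ref{results} contains the theorems and their proofs, and Section \ref{examples} gives three examples.

\subsection{Completely monotone jumps and convex boundaries}

A L\'evy process has \emph{completely monotone jumps} if its L\'evy measure has a density $h$ such that $h(x)$ and $h(-x)$ are completely monotone on $(0,\infty)$. Its drift and Gaussian part are arbitrary. As in \cite{Kuz}, $\CBF$ denotes the class of complete Bernstein functions with $f(z)/z\to0$ as $z\to+\infty$. Each $f\in\CBF$ defines a driftless subordinator with completely monotone jumps by $\e e^{-zY_t}=e^{-tf(z)}$. If $f(0)>0$, it is sent to $+\infty$ at rate $f(0)$.

A \emph{convex boundary} is a function $\beta(s)=\int_0^s\beta'(r)\d r$, $0\le s\le T$, where $\beta'$ is bounded, nondecreasing and right-continuous. It is the \emph{convex polygon} with slopes $\zeta_1<\dots<\zeta_n$ and widths $w_1,\dots,w_n\ge0$ if $\beta'$ takes the values $\zeta_k$ on consecutive intervals of lengths $w_k$. For a L\'evy process $Y$ we put
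$$
p(\beta)=\p\big(Y_s\le\beta(s)\text{ for all }s\le T\big).
$$

Let $\HH$ be the open upper half-plane. Arguments of nonzero points of $\HH\cup\R$ are taken in $[0,\pi]$. Call a measurable $\theta:(0,\infty)\to[0,\pi]$ \emph{admissible} if $\int_0^\infty(\pi-\theta(y))(1+y)^{-1}\d y<\infty$. By the exponential representation of Stieltjes functions \cite[Theorems 6.10 and 7.3]{SSV}, there is then a unique probability measure $\M[\theta]$ on $[0,\infty)$ with Stieltjes transform
\begin{equation}\label{MK}
\int\frac{\M[\theta](\d x)}{q+x}=\frac1q\exp\Big(-\frac1\pi\int_0^\infty\frac{\pi-\theta(y)}{q+y}\,\d y\Big).
\end{equation}
This is a form of the Markov--Krein correspondence. A bounded harmonic function is determined by its boundary values, which gives the following criterion.

\begin{itemize}
\item[(P)] Let $A$ be analytic and zero-free in $\HH$ and continuous up to $(0,\infty)$, with $qA(q)\to1$ as $q\to+\infty$. Suppose that a branch of $-\arg A$ is bounded, with boundary values $0$ at $y$ and $\theta(y)$ at $-y$ for almost every $y>0$, where $\theta$ is admissible. Then $A$ is the Stieltjes transform of $\M[\theta]$.
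\end{itemize}

\subsection{Free subordinators and Biane's process}\label{biane}

For a probability measure $\mu$ let $G_\mu(z)=\int(z-x)^{-1}\mu(\d x)$, $F_\mu=1/G_\mu$ and $\phi_\mu(z)=F_\mu^{-1}(z)-z$. The transforms $\phi_\mu$ of freely infinitely divisible laws are exactly the analytic functions on $\HH$ with $\im\phi\le0$ and $\phi(\i y)/y\to0$ as $y\to+\infty$, and $\phi_{\mu^{\boxplus t}}=t\phi_\mu$; see \cite{BV}.

Free subordinators correspond to $\phi_\mu(z)=f(-z)$ with $f\in\CBF$. For $q>0$ the number
$$
\psi_t(q)=-F_{\mu^{\boxplus t}}(-q)
$$
is the unique positive solution of $v-tf(v)=q$. Both facts are in \cite{Kuz}. Hence for $s\le t$
\begin{equation}\label{sub}
\psi_t=\psi_s\circ\omega_{s,t},\qquad \omega_{s,t}(q)=q+(t-s)f(\psi_t(q)).
\end{equation}

Let $X$ be the free subordinator and $\tau$ the trace. Biane \cite{Bia} proved that there is a classical Markov process $\X$ with marginals $\mu^{\boxplus t}$ and with transition kernels given by
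\begin{equation}\label{bk}
\int\frac{k_{s,t}(x,\d y)}{q+y}=\frac1{\omega_{s,t}(q)+x},
\end{equation}
such that for $t_1>\dots>t_n$ and bounded Borel functions $g_k$
\begin{equation}\label{ordered}
\tau\big(g_1(X_{t_1})\cdots g_n(X_{t_n})\big)=\e\big[g_1(\X_{t_1})\cdots g_n(\X_{t_n})\big].
\end{equation}
By \eqref{bk}, $(\omega_{s,t}(1)+\X_s)^{-1}$, $s\le t$, is a bounded martingale. Its terminal value is strictly positive and its second moment is continuous in $s$. So $\X$ has a finite c\`adl\`ag version with no fixed discontinuities, and we use this version.

\subsection{A free convolution semigroup on the real line}\label{two}

Let $Y=Y^+-Y^-$, where $Y^\pm$ are independent subordinators with exponents $f_\pm\in\CBF$, not both zero, and $f_\pm(0)=0$. Put
$$
f(v)=f_+(v)+f_-(-v),\qquad \Psi_\zeta(v)=\zeta v-f(v),\qquad v\in\HH,\ \zeta>0 .
$$
Since $f_\pm(v)/v$ are Stieltjes functions, $\im(f(v)/v)<0$ on $\HH$. So there is a freely infinitely divisible law $\rho$ with
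$$
\phi_\rho(z)=-zf(-1/z).
$$
Its free cumulant transform $z\phi_\rho(1/z)$ is the classical cumulant transform of $Y_1$. This correspondence goes back to Barndorff-Nielsen and Thorbj{\o}rnsen \cite{BT}. Define
\begin{equation}\label{defu}
u_\zeta(y)=-\lim_{\epsilon\downarrow0}G_{\rho^{\boxplus1/y}}(\zeta/y+\i\epsilon),\qquad \zeta,y>0 .
\end{equation}

We recall that an analytic self-map of $\HH$ other than the identity has a unique \emph{Denjoy--Wolff point}. It is either a fixed point in $\HH$, or a nontangential fixed point in $\R\cup\{\infty\}$ with angular derivative at most one. By a theorem of Heins, this point is continuous under pointwise convergence of such maps; see \cite[Theorem 1.1]{BBH}. Now $F_{\rho^{\boxplus1/y}}(\zeta/y+\i\epsilon)$ is the fixed point of $z\mapsto\i\epsilon+(\zeta-\phi_\rho(z))/y$. Let $\epsilon\downarrow0$ and substitute $z=-1/v$. We see that the limit \eqref{defu} exists and is the Denjoy--Wolff point of
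\begin{equation}\label{DW}
\varphi(v)=-yv/\Psi_\zeta(v).
\end{equation}
Along the imaginary axis, $\varphi(v)\to-y/\zeta$ at infinity and $\varphi(v)/v\to\infty$ at zero. Therefore $u_\zeta(y)\notin\{0,\infty\}$.

We also note that for fixed $\delta>0$ and $\lambda\ge0$
\begin{equation}\label{nonzero}
\lambda-y+\delta u_\zeta(y)\ne0\quad\text{for almost every }y .
\end{equation}
Indeed, if this expression vanishes, then $\Psi_\zeta$ has nontangential limit $-y$ at the real point $u_\zeta(y)=(y-\lambda)/\delta$. So $\Psi_{\zeta+\delta}$ has limit $-\lambda$ there. By the Luzin--Privalov theorem, a nonconstant analytic function has a given nontangential limit only on a null set.

\section{Results}\label{results}

\subsection{Subordinators}

\begin{theorem}\label{T1}
Let $f\in\CBF$, and let $Y$, $X$ and $\X$ be the associated subordinator, free subordinator and Biane process.
\begin{itemize}
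\item[(i)] Let $t_1>\dots>t_n>0$ and $w_1,\dots,w_n\ge0$. If $\beta$ is the convex polygon with slopes $1/t_k$ and widths $w_kt_k$, then
$$
\tau\big(e^{-w_1X_{t_1}}\cdots e^{-w_nX_{t_n}}\big)=p(\beta).
$$
\item[(ii)] Put $Z_\zeta=\zeta\,\X_{1/\zeta}$. For every convex boundary $\beta$ with $\beta'(0)>0$,
\begin{equation}\label{functional}
p(\beta)=\e\exp\Big(-\int_0^TZ_{\beta'(s)}\,\d s\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For a bounded Borel function $g$ on $[0,\infty)$ let $\hat g$ be its Laplace transform, and set
$$
Q^t_wg(x)=\e\big[g(x+w-Y_{tw});\ Y_{ts}\le x+s\text{ for all }s\le w\big].
$$
This is the semigroup of the spectrally negative process $s-Y_{ts}$, killed below zero. The process has bounded variation and unit drift, so its $q$-resolvent density from the origin is $e^{-\psi_t(q)y}$; see \cite[Lemma 8.6 and Corollary 8.8]{Kyp}. Killing of $Y$ only shifts $q$ in that formula. Thus
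\begin{equation}\label{res0}
\int_0^\infty e^{-qw}Q_w^tg(0)\,\d w=\hat g(\psi_t(q)).
\end{equation}
For a finite measure $\sigma$ on $[0,\infty)$, write $g\sim_t\sigma$ if \eqref{res0} equals $\int(q+x)^{-1}\sigma(\d x)$ for all $q>0$. This relation has three properties.
\begin{itemize}
\item[(a)] We have $1\sim_t\mu^{\boxplus t}$, by the definition of $\psi_t$.
\item[(b)] If $g\sim_t\sigma$, then $Q^t_wg\sim_te^{-wx}\sigma(\d x)$. Indeed, $Q^t_rg(0)=\int e^{-rx}\sigma(\d x)$ for almost every $r$, and $Q^t_rQ^t_w=Q^t_{r+w}$.
\item[(c)] If $g\sim_s\sigma$ and $s<t$, then $g\sim_t\sigma k_{s,t}$. Indeed, \eqref{sub} gives $\hat g(\psi_t(q))=\int(\omega_{s,t}(q)+x)^{-1}\sigma(\d x)$, and \eqref{bk} applies.
\end{itemize}
Let $g=Q^{t_1}_{w_1}\cdots Q^{t_n}_{w_n}1$. Start from (a) at time $t_n$ and apply (b) and (c) in turn. We obtain $g\sim_{t_1}\sigma$, where $\sigma$ has total mass $\e\exp(-\sum w_k\X_{t_k})$. By the Markov property, $g(x)=\p(Y\le x+\beta\text{ on }[0,T])$, which is right-continuous in $x$. Since $\psi_{t_1}(q)/q\to1$, the total mass of $\sigma$ also equals $\lim_{q\to\infty}q\,\hat g(\psi_{t_1}(q))=g(0)=p(\beta)$. With \eqref{ordered} this proves (i), and it proves (ii) for polygons.

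For general $\beta$, let $\beta_n$ be the inscribed polygon with vertices above the points $jT/n$. Then $\beta_n\to\beta$ uniformly. For $s\le s_0$, both $\beta(s)/s$ and $\beta_n(s)/s$ lie between $\beta'(0)$ and $\beta_n(s_0)/s_0$. Hence $\epsilon_n=\sup_s(\beta_n(s)-\beta(s))/s\to0$, and
$$
p(\beta_n-\epsilon_ns)\le p(\beta)\le p(\beta_n).
$$
The slopes of both polygons tend to $\beta'(s)$ for almost every $s$, and they eventually stay in a compact subset of $(0,\infty)$. Almost surely $Z$ is bounded on that set and, by Fubini's theorem, continuous at $\beta'(s)$ for almost every $s$. By dominated convergence both bounds tend to the right side of \eqref{functional}.
\end{proof}

\subsection{Jumps of both signs}

When $Y$ has negative jumps, the resolvent density in \eqref{res0} is no longer a single exponential, and step (c) is not available. The representation survives nevertheless.

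\begin{theorem}\label{T2}
Let $Y=Y^+-Y^-$ and $u_\zeta$ be as in Section \ref{two}. For $\zeta,\delta>0$ and $\lambda\ge0$, the functions of $y$ in
\begin{equation}\label{kernel}
\sigma^\zeta=\M\big[\arg u_\zeta(y)\big],\qquad
K_{\zeta+\delta,\zeta}(\lambda,\cdot)=\M\big[\arg(\lambda-y+\delta u_\zeta(y))\big]
\end{equation}
are admissible. There is a Markov process $(Z_\zeta)_{\zeta>0}$, run in the direction of decreasing $\zeta$, with marginals $\sigma^\zeta$ and transition kernels $K$. For every convex polygon $\beta$ with slopes $0<\zeta_1<\dots<\zeta_n$ and widths $w_k$,
\begin{equation}\label{eqT2}
p(\beta)=\e\exp\Big(-\sum_{k=1}^nw_kZ_{\zeta_k}\Big).
\end{equation}
\end{theorem}

A process of unbounded variation crosses every polygon at once, so in general we look at the size of the crossing. Put $\Delta=\sup_{0\le s\le T}(Y_s-\beta(s))$ and
$$
p_{\xi,\eta}(\beta)=\e\exp\big(-\xi\Delta-\eta(\Delta+\beta(T)-Y_T)\big).
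$$
In particular, $p_{\xi,0}(\beta)$ is the probability that $Y$ stays below $\beta$ raised by an independent exponential variable of rate $\xi$.

\begin{theorem}\label{T3}
Let $Y$ be any (unkilled) L\'evy process with completely monotone jumps, and let $\xi>0$, $\eta\ge0$. There is a $[0,\infty)$-valued process $(Z_\zeta)_{\zeta\in\R}$, depending on $\xi$ and $\eta$, such that for every convex polygon $\beta$ with real slopes $\zeta_1<\dots<\zeta_n$ and widths $w_k$,
$$
p_{\xi,\eta}(\beta)=\e\exp\Big(-\sum_{k=1}^nw_kZ_{\zeta_k}\Big).
$$
\end{theorem}

We prove both theorems first for \emph{hyperexponential} processes. By this we mean the nonzero driftless compound Poisson processes with
$$
f(v)=\sum_{i=1}^m\frac{c_iv}{v+a_i}+\sum_{j=1}^l\frac{d_jv}{v-b_j},
$$
where all constants are positive, the $a_i$ are distinct and $b_1<\dots<b_l$. The $a_i$ and $b_j$ are the parameters of the exponential laws of the positive and negative jumps. We set $b_{l+1}=\infty$ and $B(v)=\prod_{j=1}^l(b_j-v)$. Lemmas \ref{L1}--\ref{L4} concern this case.

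Fix $\zeta>0$ and write $\Psi=\Psi_\zeta$. The equation $\Psi(v)=q$ has $m+l+1$ roots. For $q>0$ the function $(\Psi(v)-q)/v$ increases between its poles $-a_i,0,b_j$ and tends to $\zeta$ at infinity. So there are $l+1$ positive roots, at which $\Psi'>0$, and $m$ negative roots, at which $\Psi'<0$. For $q\in\HH$ no root is real. By perturbation from $q>0$, exactly $l+1$ roots $r$ lie in $\HH$. Let
$$
N(q,v)=\prod_r(r-v)
$$
be the product over these roots. The coefficients of $N(q,\cdot)$ are algebraic functions of $q$. They are analytic in $\HH$, continuous on $\HH\cup\R$ and real for $q>0$, so they extend analytically to $\mathbb C\setminus(-\infty,0]$. For real $q$ we always take the limit from $\HH$.

If a real $q$ is not one of the finitely many critical values of $\Psi$, the zeros of $N(q,\cdot)$ are the roots in $\HH$ together with the real roots at which $\Psi'>0$. As $q\to\infty$ the zeros are $b_j+O(1/q)$ and $q/\zeta+O(1)$, so that
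\begin{equation}\label{asym}
N(q,v)=qB(v)/\zeta+O(1).
\end{equation}
Let $S$ be the set of $\lambda\ge0$ for which $N(-\lambda,\cdot)$ has a zero outside $(0,\infty)$. For real $q$ and $v$ put
$$
\chi(q,v)=\#\{j:b_j<v\}-{\bf 1}_{\{v>0,\ \Psi(v)<q\}} .
$$

\begin{lemma}\label{L1}
\textup{(i)} Let $q\ne0$ be real and not a critical value. Put $u=0$ if $q>0$ and $u=u_\zeta(-q)$ if $q<0$. For real $v\notin\{u,b_1,\dots,b_l\}$ with $\Psi(v)\ne q$,
$$
\sum_{r:\,N(q,r)=0}\arg(r-v)=\arg(u-v)+\pi\chi(q,v).
$$
Moreover, for large $y$ the point $u_\zeta(y)$ is real, and $u_\zeta(y)\sim-y/\zeta$.

\textup{(ii)} For $\lambda\in S$ we have $N(-\lambda,v)=(r_0-v)L(\lambda,v)$, where $r_0\notin(0,\infty)$ and
$$
L(\lambda,v)=\prod_{j=1}^l(s_j-v),\qquad b_j<s_j<b_{j+1}.
$$
For all but finitely many real $v$ we have $\#\{j:s_j<v\}=\chi(-\lambda,v)$.
\end{lemma}

\begin{proof}
(i) Consider $\Theta(v)=\sum_r\arg(r-v)-\pi\chi(q,v)$ as $v$ increases. We have $\Theta(-\infty)=0$ and $\Theta(+\infty)=\pi(l+1)-\pi l=\pi$. The possible jumps are as follows.
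\begin{itemize}
\item At $b_j$, the function $\Psi$ passes from $+\infty$ to $-\infty$, so $\chi$ and $\Theta$ do not jump.
\item At a positive root with $\Psi'>0$, both the sum and $\pi\chi$ increase by $\pi$, so $\Theta$ does not jump. At a negative root with $\Psi'<0$ neither changes.
\item At a positive root with $\Psi'<0$, and at a negative root with $\Psi'>0$, $\Theta$ jumps by $\pi$.
\item At zero, $\Theta$ jumps by $\pi$ if $q>0$ and does not jump otherwise.
\end{itemize}
Hence $\Theta(v)$ is the sum of $\arg(u-v)$ over the following points $u$: the roots in $\HH$, the real roots with $u\Psi'(u)<0$, and zero if $q>0$. As $\Theta(+\infty)=\pi$, there is exactly one such point. For $q=-y<0$ it is a fixed point of \eqref{DW}, and if it is real then $\varphi'(u)=1+u\Psi'(u)/y<1$. So it is the Denjoy--Wolff point $u_\zeta(y)$. For large $y$, the real root near $-y/\zeta$ satisfies $u\Psi'(u)<0$.

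(ii) Call a real root an \emph{upcrossing} if $\Psi-q$ changes sign there from minus to plus. Upcrossings persist under small changes of $q$. By continuity they are zeros of $N(q,\cdot)$ for every real $q$, critical or not. On $(b_j,b_{j+1})$ the function $\Psi$ runs from $-\infty$ to $+\infty$, so this interval contains an upcrossing $s_j$. If $q=-\lambda$ with $\lambda\in S$, the remaining zero $r_0$ lies outside $(0,\infty)$, so there are no other positive upcrossings. Apart from its zeros, $\Psi+\lambda$ is therefore negative on $(b_j,s_j)$, and positive on $(s_j,b_{j+1})$ and on $(0,b_1)$. This gives the last claim.
\end{proof}

By Lemma \ref{L1}(i), the functions in \eqref{kernel} equal $\pi$ for large $y$. So they are admissible in the hyperexponential case.

\begin{lemma}\label{L2}
For $\eta\ge0$, the function $U_\eta(q)=B(-\eta)/(\zeta N(q,-\eta))$ is the Stieltjes transform of $\sigma_\eta^\zeta=\M[\arg(u_\zeta(y)+\eta)]$. This measure is carried by a bounded subset of $S$, and for $q>0$ and real $v$,
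\begin{equation}\label{master}
\frac{B(v)}\zeta-N(q,v)U_\eta(q)=(v+\eta)\int_S\frac{L(\lambda,v)}{q+\lambda}\,\sigma^\zeta_\eta(\d\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The function $-\arg U_\eta=\sum_r\arg(r+\eta)$ is bounded on $\HH$ and vanishes on $(0,\infty)$. By Lemma \ref{L1}(i) it equals $\arg(u_\zeta(y)+\eta)$ at almost every point $-y<0$. So the first claim follows from (P) and \eqref{asym}.

Let $W(q)$ be the left side of \eqref{master}. Both $U_\eta$ and $W$ are algebraic, analytic off $(-\infty,0]$ and $O(1/q)$ at infinity. They are continuous up to either side of the cut, except possibly at $q^*=\Psi(-\eta)$. Since $|U_\eta(q)|\le1/|\im q|$, their Puiseux expansions there have the form
$$
U_\eta(q)=\frac{c}{q-q^*}+O(|q-q^*|^{\epsilon-1}),\qquad
W(q)=-\frac{cN(q^*,v)}{q-q^*}+O(|q-q^*|^{\epsilon-1}),
$$
with $c\ge0$ and $\epsilon>0$. If $c>0$, then $N(q^*,-\eta)=0$. In that case $-q^*\in S$, $r_0=-\eta$ and $-N(q^*,v)=(v+\eta)L(-q^*,v)$.

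By Cauchy's formula, each of the two functions is the Stieltjes transform of a real measure. This measure consists of an atom at $-q^*$ and a density, equal at $\lambda$ to $-1/\pi$ times the imaginary part of the function at $-\lambda$. We have just matched the atoms as \eqref{master} requires. Both densities vanish if $\lambda\notin S$ or $\lambda$ is large, because then all zeros of $N(-\lambda,\cdot)$ are real. For $\lambda\in S\setminus\{-q^*\}$ the number $(r_0+\eta)U_\eta(-\lambda)$ is real, and so
$$
\im W(-\lambda)=-L(\lambda,v)\im\big[(r_0-v)U_\eta(-\lambda)\big]=(v+\eta)L(\lambda,v)\im U_\eta(-\lambda).
$$
This proves \eqref{master} and the claim about $S$.
\end{proof}

The next lemma replaces step (c) in the proof of Theorem \ref{T1}. Its point is that one positive kernel serves for all $\eta$.

\begin{lemma}\label{L3}
If $0<\zeta_1<\zeta_2$, then $\sigma_\eta^{\zeta_1}=\sigma_\eta^{\zeta_2}K_{\zeta_2,\zeta_1}$ for every $\eta\ge0$.
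\end{lemma}

\begin{proof}
Let $\delta=\zeta_2-\zeta_1$, and let the subscripts $1$ and $2$ refer to the two slopes. For $\lambda\in S_2$ define
$$
A(q,\lambda)=\frac{\zeta_2}{\zeta_1\delta}\,\frac{L_2(\lambda,v_0)}{N_1(q,v_0)},\qquad v_0=-\frac{q+\lambda}\delta .
$$
We first identify $A(\cdot,\lambda)$. For $q\in\HH$ we have $\im v_0<0$. Hence $A$ is analytic and zero-free, and
$$
-\arg A=\sum_r\arg(r-v_0)-\sum_j\arg(s_j-v_0)
$$
is bounded. The choice of $v_0$ gives $\Psi_1(v_0)-q=\Psi_2(v_0)+\lambda$, so that $\chi_1(q,v_0)=\chi_2(-\lambda,v_0)$ for real $q$. By the two parts of Lemma \ref{L1}, the boundary value of $-\arg A$ is therefore $\arg(u-v_0)$ almost everywhere. This is $0$ for $q>0$, and it is $\arg(\lambda-y+\delta u_{\zeta_1}(y))$ for $q=-y<0$. As $q\to+\infty$,
$$
L_2(\lambda,v_0)\sim(q/\delta)^l,\qquad N_1(q,v_0)\sim(q/\delta)^l(q/\zeta_1+q/\delta),
$$
so $qA\to1$. By (P), $A(\cdot,\lambda)$ is the Stieltjes transform of $K_{\zeta_2,\zeta_1}(\lambda,\cdot)$.

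Now fix $q>0$ and let $r$ be one of the $l+1$ simple positive zeros of $N_1(q,\cdot)$. Then $\Psi_2(r)=q+\delta r>0$, so $N_2(q+\delta r,r)=0$. Formula \eqref{master} for the slope $\zeta_2$, at the point $(q+\delta r,r)$, gives
\begin{equation}\label{atroot}
\frac{B(r)}{\zeta_2(r+\eta)}=\frac1\delta\int\frac{L_2(\lambda,r)}{r-v_0}\,\sigma_\eta^{\zeta_2}(\d\lambda).
\end{equation}
Put $\gamma_r=-1/\partial_vN_1(q,r)$. Every polynomial $P$ of degree at most $l$ satisfies $P(v)/N_1(q,v)=\sum_r\gamma_rP(r)/(r-v)$. Multiplying \eqref{atroot} by $\gamma_r\zeta_2/\zeta_1$ and summing over $r$, we get
$$
\frac{B(-\eta)}{\zeta_1N_1(q,-\eta)}=\int A(q,\lambda)\,\sigma_\eta^{\zeta_2}(\d\lambda).
$$
Thus the two measures have the same Stieltjes transform.
\end{proof}

\begin{lemma}\label{L4}
Let $\beta$ have slopes $0<\zeta_1<\dots<\zeta_n$ and widths $w_k\ge0$. Let $Z_n,\dots,Z_1$ be the Markov chain with initial law $\sigma^{\zeta_n}_\eta$ and kernels $K_{\zeta_{k+1},\zeta_k}$.
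\begin{itemize}
\item[(i)] If $\eta=0$, then $p(\beta)=\e\exp(-\sum w_kZ_k)$.
\item[(ii)] If $\eta\ge0$ and $\xi=b_j$ for some $j$, then $p_{\xi,\eta}(\beta)=(\xi+\eta)\,\e[H(Z_1)\exp(-\sum w_kZ_k)]$, where $H(Z_1)$ is positive, bounded and does not depend on the widths.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R_q=R^\zeta_q$ be the resolvent of $D_s=\zeta s-Y_s$, killed below zero, and let $e_\eta(x)=e^{-\eta x}$. Denote by $\overline D$ and $\underline D$ the supremum and infimum of $D$ up to an independent exponential time of rate $q$. The Wiener--Hopf factorization \cite[Chapter 6]{Kyp} gives
$$
qR_qe_\eta(x)=\e\big[e^{-\eta(x+\underline D)};\,x+\underline D\ge0\big]\,\e e^{-\eta\overline D},\qquad
\e e^{v\underline D}\,\e e^{v\overline D}=\frac q{q-\Psi(v)} .
$$
For our rational exponent the factors are rational, with $\e e^{v\overline D}=N(q,0)B(v)/(B(0)N(q,v))$; see \cite{LM}. Therefore
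\begin{equation}\label{WH}
\widehat{R_qe_\eta}(v)=\frac{\zeta N(q,v)U_\eta(q)}{(v+\eta)(q-\Psi(v))B(v)} .
\end{equation}
Multiplying by $v$ and letting $v\to\infty$ gives $R_qe_\eta(0)=U_\eta(q)$.

Let $\mathcal E$ be the real linear span of the $e_\eta$, $\eta\ge0$. The poles of \eqref{WH} are among $-\eta$ and the negative roots of $\Psi=q$, and they are simple unless $q=\Psi(-\eta)$. So for $g\in\mathcal E$ we have $R_qg\in\mathcal E$ for all but finitely many $q>0$. By linearity, $q\mapsto R^\zeta_qg(0)$ is the Stieltjes transform of a unique finite signed measure $\sigma^\zeta[g]$. The resolvent identity and Lemma \ref{L3} give, respectively,
$$
\sigma^\zeta[R^\zeta_qg](\d\lambda)=\frac{\sigma^\zeta[g](\d\lambda)}{q+\lambda},\qquad
\sigma^{\zeta_k}[g]=\sigma^{\zeta_{k+1}}[g]\,K_{\zeta_{k+1},\zeta_k}.
$$
Choose $q_n,\dots,q_2$ in turn, each outside a finite set, and put $g=R^{\zeta_2}_{q_2}\cdots R^{\zeta_n}_{q_n}e_\eta\in\mathcal E$. Then
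\begin{equation}\label{chain}
\sigma^{\zeta_1}[g](\d\lambda)=\e\Big[\prod_{k=2}^n\frac1{q_k+Z_k};\ Z_1\in\d\lambda\Big].
\end{equation}

For $\eta=0$, the Markov property shows that $R^{\zeta_1}_{q_1}g(0)$ is the Laplace transform of $p(\beta)$ in $(w_1,\dots,w_n)$. By \eqref{chain} it equals $\e\prod_{k=1}^n(q_k+Z_k)^{-1}$. This holds on a dense set of $(q_1,\dots,q_n)$, hence everywhere. The function $p(\beta)$ is continuous in the widths. Indeed, $Y$ can cross $\beta$ only by a jump, and almost surely it has finitely many jumps, none at time $T$ and none landing on $\beta$. Inverting the Laplace transform proves (i).

For (ii), take $\zeta=\zeta_1$ and let $v\to b_j$ in \eqref{WH}. Then $(q-\Psi(v))B(v)\to d_jb_jB'(b_j)$. Using \eqref{master} with $B(b_j)=0$, and then linearity, we find
$$
\widehat{R^{\zeta_1}_{q_1}g}(b_j)=\int\frac{H(\lambda)}{q_1+\lambda}\,\sigma^{\zeta_1}[g](\d\lambda),\qquad
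H(\lambda)=-\frac{\zeta_1L(\lambda,b_j)}{d_jb_jB'(b_j)} .
$$
By Lemma \ref{L1}(ii), $L(\lambda,b_j)$ has sign $(-1)^{j-1}$ on $S$, and so does $-B'(b_j)$. Since $Z_1$ has law $\sigma^{\zeta_1}_\eta$, the variable $H(Z_1)$ is positive and bounded. The left side of the last formula is the Laplace transform in the widths of the continuous function
$$
\e\int_\Delta^\infty e^{-\xi x-\eta(x+\beta(T)-Y_T)}\d x=\frac{p_{\xi,\eta}(\beta)}{\xi+\eta}.
$$
So (ii) follows from \eqref{chain} in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Bernstein's theorem, the L\'evy density $h$ of $Y$ is a mixture of one-sided exponentials. Truncating and discretizing the mixing measure, we find hyperexponential processes $Y^{(\alpha)}$, $\alpha\in\mathbb N$, whose L\'evy densities satisfy $\int\min(1,|x|)\,|h_\alpha-h|\,\d x\to0$. Couple $Y^{(\alpha)}$ and $Y$ so that they share the jumps of intensity $\min(h_\alpha,h)$. Then $|Y^{(\alpha)}-Y|\le V^{(\alpha)}$, where $V^{(\alpha)}$ is a driftless subordinator and $V_T^{(\alpha)}\to0$ in probability. By \eqref{ballot} there are $\epsilon_\alpha\to0$ such that $\p(V^{(\alpha)}_s\le\epsilon_\alpha s\text{ for all }s\le T)\to1$. Consequently
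\begin{equation}\label{sandwich}
p^{(\alpha)}(\beta-\epsilon_\alpha s)-o(1)\le p(\beta)\le p^{(\alpha)}(\beta+\epsilon_\alpha s)+o(1).
\end{equation}

Next we show that the measures \eqref{kernel} converge. Let $\zeta^{(\alpha)}\to\zeta>0$ and $\lambda_\alpha\to\lambda$ in $[0,\infty)$, and let $u^{(\alpha)}$ be the function \eqref{defu} for $Y^{(\alpha)}$ and $\zeta^{(\alpha)}$. The maps \eqref{DW} converge on the imaginary axis, hence on $\HH$ by normality. By the theorem of Heins, $u^{(\alpha)}(y)\to u_\zeta(y)$ for every $y$. In view of \eqref{nonzero} and $u_\zeta\ne0$, both arguments in \eqref{kernel} converge almost everywhere.

It remains to control large $y$. Let $\mathbf e_q$ be an independent exponential time of rate $q$. Lemma \ref{L4}(i) with $n=1$, followed by deletion of the negative jumps and \eqref{ballot}, gives
\begin{align*}
\exp\Big(-\frac1\pi\int_0^\infty\frac{\pi-\arg u^{(\alpha)}(y)}{q+y}\d y\Big)
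&=\p\big(Y^{(\alpha)}_s\le\zeta^{(\alpha)}s\text{ for all }s\le\mathbf e_q\big)\\
&\ge\e\Big(1-\frac{Y^{(\alpha),+}_{\mathbf e_q}}{\zeta^{(\alpha)}\mathbf e_q}\Big)_+ .
\end{align*}
The last expression tends to one as first $\alpha\to\infty$ and then $q\to\infty$, because $Y^+_s/s\to0$ as $s\to0$. For $y\ge q$ we have $(1+y)^{-1}\le2(q+y)^{-1}$. Hence
$$
\lim_{q\to\infty}\limsup_{\alpha\to\infty}\int_q^\infty\frac{\pi-\arg u^{(\alpha)}(y)}{1+y}\,\d y=0 .
$$
The same holds with $\arg(\lambda_\alpha-y+\delta u^{(\alpha)}(y))$, which is at least $\arg u^{(\alpha)}(y)$ for $y\ge\lambda_\alpha$. By Fatou's lemma the limiting functions are admissible, and the integrals in \eqref{MK} converge. Thus the approximating marginals converge weakly to $\sigma^\zeta$, and the approximating kernels at $\lambda_\alpha$ converge weakly to $K_{\zeta+\delta,\zeta}(\lambda,\cdot)$.

Suppose that uniformly bounded Borel functions satisfy $g_\alpha(\lambda_\alpha)\to g(\lambda)$ whenever $\lambda_\alpha\to\lambda$. By Skorokhod's representation theorem, $K^{(\alpha)}g_\alpha$ then converges to $Kg$ in the same sense. By induction on the number of sides and Lemma \ref{L4}(i), both bounds in \eqref{sandwich} tend to $\e\exp(-\sum w_kZ_k)$, where $Z_n,\dots,Z_1$ is the chain defined by \eqref{kernel}. This is \eqref{eqT2}. Setting some widths equal to zero shows that the laws of these chains are consistent, and Kolmogorov's theorem provides the process $Z$.
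\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix the slopes. We claim that $Y$ is a limit in law of processes $\gamma_\alpha s+Y^{(\alpha)}_s$, where $\gamma_\alpha<\zeta_1$ and $Y^{(\alpha)}$ is hyperexponential with $\xi$ among its $b_j$. Truncation and discretization of the mixing measure approximate the jump part of $Y$, up to a drift. Brownian motion is a limit of processes with small symmetric exponential jumps. A positive drift is a limit of processes with small positive exponential jumps, so the remaining drift can be made smaller than $\zeta_1$. Finally, we add negative exponential jumps with parameter $\xi$ at a rate tending to zero. This proves the claim.

Apply Lemma \ref{L4}(ii) to $Y^{(\alpha)}$ and the positive slopes $\zeta_k-\gamma_\alpha$. It shows that for each approximating process, $p_{\xi,\eta}(\beta)$ as a function of the widths is the Laplace transform of a probability measure on $[0,\infty)^n$. Convergence in law of L\'evy processes holds in the Skorokhod topology, and almost surely $Y$ does not jump at $T$. So the pairs $(\Delta,Y_T)$ converge in law, and these Laplace transforms converge pointwise to $p_{\xi,\eta}(\beta)$ for $Y$. The limit tends to one as the widths tend to zero. By the continuity theorem it is the Laplace transform of a probability measure on $[0,\infty)^n$. These measures are consistent, as before.
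\end{proof}

\begin{remark}
If $Y^-=0$, the processes $Z$ in Theorems \ref{T1} and \ref{T2} have the same finite-dimensional distributions. Thus \eqref{kernel} extends Biane's process to jumps of both signs. We do not claim that the process in Theorem \ref{T3} is Markov.
\end{remark}

For convex polygons, let $\beta_1\oplus\beta_2$ be the polygon made of the sides of both, arranged by increasing slope. This is Minkowski addition of epigraphs. Let $c\odot\beta$ be the polygon obtained by multiplying all widths by $c$. The variable $\sum w_kZ_{\zeta_k}$ is linear with respect to these operations. So the matrix below is a Gram matrix, and H\"older's inequality gives a reverse Brunn--Minkowski inequality.

\begin{corollary}
Let $P=p_{\xi,\eta}$ in the setting of Theorem \ref{T3}, or let $P=p$ in the setting of Theorem \ref{T1} or \ref{T2}, with all slopes positive. For convex polygons $\beta_1,\dots,\beta_n$ the matrix $[P(\beta_i\oplus\beta_j)]$ is positive semidefinite, and
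$$
P\big((c\odot\beta_1)\oplus((1-c)\odot\beta_2)\big)\le P(\beta_1)^cP(\beta_2)^{1-c},\qquad 0<c<1 .
$$
\end{corollary}

\section{Examples}\label{examples}

\subsection*{Example 1}

Let $f(z)=z/(1+z)$. Then $X$ is the free Poisson process, and $Y$ has standard exponential jumps at unit rate. Take a polygon with two positive slopes $\zeta_1,\zeta_2$, not necessarily convex. Conditioning on the number of jumps gives, as $T=w_1+w_2\to0$,
$$
p(\beta)=e^{-T}\Big(1+\tfrac12\zeta_1w_1^2+\zeta_1w_1w_2+\tfrac12\zeta_2w_2^2+O(T^3)\Big).
$$
A pair of nonnegative random variables with this Laplace transform has variances $\zeta_1,\zeta_2$ and covariance $\zeta_1$. For $\zeta_1<\zeta_2$ this agrees with Theorem \ref{T1}, since $X_s$ and $X_t$ have covariance $\min(s,t)$. For $\zeta_1>\zeta_2$ it contradicts the Cauchy--Schwarz inequality. So convexity cannot be dropped from Theorems \ref{T1} and \ref{T2}.

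\subsection*{Example 2}

Let $f(z)=\sqrt z$. Then $\sqrt{\psi_t(q)}=t/2+\sqrt{q+t^2/4}$. With $\kappa=(t-s)/2$ and $x=s^2/4+a^2$ we get
$$
\omega_{s,t}(q)+x=\big(\kappa+\sqrt{q+t^2/4}\big)^2+a^2 .
$$
Stieltjes inversion of \eqref{bk} shows that the variable $b=\sqrt{y-t^2/4}$ has, under $k_{s,t}(x,\d y)$, the density
$$
\frac{4\kappa b^2}{\pi\,(\kappa^2+(a-b)^2)(\kappa^2+(a+b)^2)},\qquad b>0 .
$$
This is the transition density of $|C|$ over time $\kappa$, where $C$ is the standard isotropic Cauchy process in $\R^3$. The same process appears in \cite{BW,KW}. By scaling, $\X$ has the law of $(t^2+|C_t|^2)/4$. Hence the $1/2$-stable subordinator stays below a convex boundary with $\beta'(0)>0$ with probability
$$
p(\beta)=\exp\Big(-\frac14\int_0^T\frac{\d s}{\beta'(s)}\Big)\;\e\exp\Big(-\frac14\int_0^T\beta'(s)\,\big|C_{1/\beta'(s)}\big|^2\,\d s\Big).
$$

\subsection*{Example 3}

Let $f_+(z)=f_-(z)=\sqrt{z/2}$, so that $Y$ is the symmetric $1/2$-stable process. Then $f(v)=\sqrt{-\i v}$ on $\HH$, and $\rho$ is the symmetric free $1/2$-stable law. The equation $\Psi_\zeta(v)=-y$ is quadratic in $\sqrt{-\i v}$, and its root in $\HH$ is
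$$
u_\zeta(y)=\frac{4\i y^2}{\big(1+\sqrt{1-4\i\zeta y}\big)^2}.
$$
With this elementary function, \eqref{MK}, \eqref{kernel} and \eqref{eqT2} determine the probability that $Y$ stays below any convex polygon with positive slopes.

\end{document}
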